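# Near-Minimax Regret with M Broadcasts and K Secret Bits in Distributed Event-Triggered Bandit Convex Optimization against an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much communication event-triggering can save in distributed two-point bandit convex optimization with time-varying constraints. The adversary is adaptive and computationally unbounded, and it observes all past decisions and messages. Each agent may broadcast $M$ times in expectation during $T$ iterations, and the agents share $K$ secret random bits. For fixed dimension and network parameters, we propose an event-triggered algorithm under which the expected static regret and cumulative constraint violation of every agent are, up to logarithmic factors, at most
$$\sqrt T+\frac{T}{\sqrt M}\min\Big\{1,\frac{\sqrt T}{\min\{M,K\}}\Big\}.$$
We prove a matching regret lower bound for all algorithms, with at least three agents on a Euclidean ball of dimension at least two. In that setting, regret near $\sqrt T$ at every agent takes about $\min\{T,\max\{T^{2/3},T^2/K^2\}\}$ broadcasts, whereas time-triggered algorithms need about $T$ for every $K$. The results are information-theoretic, and the algorithm is not computationally efficient.

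## I. INTRODUCTION

In bandit convex optimization, a decision maker learns each loss function only through a few of its values [2]. Two values per iteration suffice for $\mathcal O(\sqrt T)$ regret [3]. With time-varying constraints, the cumulative constraint violation must also be controlled. For a centralized learner with gradient feedback, the authors of [4] obtain $\mathcal O(\sqrt T)$ regret and $\tilde{\mathcal O}(\sqrt T)$ violation.

Over a network, the authors of [5] obtain $\mathcal O(\sqrt T)$ static regret and $\mathcal O(T^{3/4})$ violation from two-point feedback, with a broadcast at every iteration. Event-triggered algorithms [6], [7] try to save broadcasts by staying silent until the local decision has moved by a threshold. The authors of [1] extend this approach to bandit feedback and time-varying constraints, and recover the above rates when the thresholds decay fast enough. However, they count broadcasts only in simulation. It remains to be decided whether an event trigger can provably outperform a clock, and by how much.

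The closest communication bounds concern other settings. For $M$ fixed communication rounds, the authors of [8] prove an $\Omega(T/\sqrt M)$ regret lower bound. Periodic communication with bandit feedback is studied in [9], and compressed communication in [10]. For experts with a predicting coordinator, the authors of [11] obtain $\mathcal O(T/\sqrt M)$ regret and show that a restricted class of algorithms needs almost linear communication for $\sqrt T$ regret. Lazy algorithms [12] attain $\sqrt T+T/M$ regret with $M$ changes of decision in fixed dimension, but require an oblivious adversary.

This paper answers the question for static regret against an adversary that listens to the broadcasts. The answer depends on a resource absent from [1], [6], [7], namely shared secret randomness. The contributions are as follows.

- We propose an algorithm that attains the bound in the abstract, for both regret and violation, at every agent (Theorem 1). It uses two-point feedback, runs over time-varying directed graphs, and does not need Slater's condition. With $T^{2/3}$ broadcasts and secret bits, both quantities are $\tilde{\mathcal O}(\sqrt T)$.
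- We prove that this regret is optimal in $T$, $M$ and $K$ up to logarithmic factors, for $n\ge3$ agents on a ball of dimension $p\ge2$ (Theorem 2). Every time-triggered algorithm has $\Omega(T/\sqrt M)$ regret at some agent (Theorem 3). Thus event-triggering gains at most logarithmic factors when $\min\{M,K\}\le\sqrt T$, and it can gain polynomial factors beyond that point.
- We show that the agent-averaged regret of [1], [5] is polynomially easier. Periodic broadcasts and no key give $\tilde{\mathcal O}(\sqrt T+T/M)$ (Theorem 4).

**TABLE I.** Comparison with related works at static regret $\tilde{\mathcal O}(\sqrt T)$.

| Reference | Problem type | Feedback | Violation | Broadcasts per agent |
|---|---|---|---|---|
| [4] | Centralized | Gradient | $\tilde{\mathcal O}(\sqrt T)$ | Not applicable |
| [5] | Distributed | Two-point | $\mathcal O(T^{3/4})$ | $T$ |
| [8] | Fixed schedule | Full | No constraints | Nearly $T$ necessary |
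| [1] | Event-triggered | Two-point | $\mathcal O(T^{3/4})$ | No bound below $T$ |
| This paper | Event-triggered, $K$ secret bits | Two-point | $\tilde{\mathcal O}(\sqrt T)$ | $\min\{T,\max\{T^{2/3},T^2/K^2\}\}$ |

Several ideas are borrowed. The key is stretched by Wyner's soft covering [13], [14]. Reducing two close distributions to one biased bit follows [15], and the dyadic decomposition follows [16]. The surrogate losses use Lewis's position [17] and are inspired by the kernel method [18]. The penalty doubling discretizes the potential of [4], and recovering the cost of blocking inside the blocks appears in [11]. The lower bound draws on entropy accounting in repeated games [19], Hellinger arguments in communication complexity [20], and the orthogonal adversary of [21].

Section II formulates the problem. Section III presents the algorithm and the results. Section IV gives a worked example, and Section V concludes. The proofs are in the Appendix.

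**Notations:** We write $[n]=\{1,\dots,n\}$, $\mathbb B^p$ for the Euclidean unit ball, and $[\cdot]_+$ for the componentwise positive part. The symbol $\tilde{\mathcal O}$ hides a polynomial in $n$, $p$, $\log T$ and the connectivity parameter $B$. The Hellinger distance is defined by $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation is at most $d_H$, and $d_H^2$ is at most the Kullback–Leibler divergence. All measurable spaces are standard Borel.

## II. PROBLEM FORMULATION AND MOTIVATION

There are $n\ge2$ agents, a known set $\mathbb X\subset\mathbb R^p$, and a known horizon $T\ge2$. Iteration $t$ has three steps.

1. The adversary selects local losses $f_{i,t}:\mathbb X\to\mathbb R$, local constraints $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$, and a directed graph $\mathcal G_t$ on $[n]$.
2. Agent $i$ selects a decision $x_{i,t}\in\mathbb X$ and one more query point in $\mathbb X$. It observes $f_{i,t}$ and $[g_{i,t}]_+$ at these two points.
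3. Each agent may broadcast one message to its out-neighbors in $\mathcal G_t$.

The agents have independent private coins, may use public coins, and share a uniform key in $\{0,1\}^K$, where $0\le K\le\infty$. The adversary knows the algorithm and the public coins. It sees all decisions, queries and messages of earlier iterations, but neither the key nor the private coins. Whatever it observes, it respects the following assumptions, in which the constants of [1] are normalized by scaling.

**Assumption 1.** (i) The set $\mathbb X$ is closed and convex, and $r\mathbb B^p\subseteq\mathbb X\subseteq\mathbb B^p$ for some $r>0$. (ii) The functions $f_{i,t}$ and $g_{i,t}$ are (componentwise) convex and 1-Lipschitz. (iii) The set $\mathcal X_T=\{x\in\mathbb X:g_{i,t}(x)\le0\text{ for all }i,t\}$ is nonempty.

**Assumption 2.** For a known integer $B$, the union of any $B$ consecutive graphs is strongly connected.

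Let $f_t=\frac1n\sum_if_{i,t}$ and $g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t})$. The regret and cumulative constraint violation of agent $i$ are
$$\mathrm{Reg}_i=\sum_{t=1}^Tf_t(x_{i,t})-\min_{y\in\mathcal X_T}\sum_{t=1}^Tf_t(y),\qquad \mathrm{CCV}_i=\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$
Individual regret is the criterion of [6], [8], [10]. The averages over $i$ are the static Net-Reg and the Net-CCV of [1].

For $M\in[T]$, an *$(M,K)$-algorithm* uses a $K$-bit key, and each of its agents broadcasts at most $M$ times in expectation against every adversary. Relays count as broadcasts. The algorithm is *time-triggered* if its broadcast times are determined by the key and the coins alone. This includes secret random schedules. Define
$$\Psi=\sqrt T+\frac{T}{\sqrt M}\min\Big\{1,\frac{\sqrt T}{\min\{M,K\}}\Big\},$$
with $1/0=\infty$.

The obstacle to saving broadcasts is staleness. An adversary that knows an agent has heard nothing can exploit that agent's outdated decision. We therefore use silence itself to shift the distribution of the decision, in such a way that the shift is the same whether or not a broadcast occurs.

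## III. DISTRIBUTED EVENT-TRIGGERED ONLINE ALGORITHM WITH TWO-POINT BANDIT FEEDBACK AND A SECRET KEY

### A. Algorithm Description

**Time structure.** Put $\Delta=(n-1)B$. To *flood* a message, every agent that holds it broadcasts during the $\Delta$ iterations beginning with its creation. By Assumption 2, a new agent is reached every $B$ iterations, so all agents receive it. Simultaneous messages are merged.

Time is cut into *slots* of $D\ge\Delta$ iterations. Odd and even slots form two *threads*, which run separate copies of the algorithm. A flood started at the end of a slot is therefore complete before the next slot of the same thread. Within a thread, an *epoch* consists of $2^J$ slots, numbered from $0$, and has $L=2^JD\le T$ iterations.

**Surrogate losses.** Let $\mathbb Y=(1-1/T)\mathbb X$ and $\delta=r/T$. Fix a $(1/T)$-net $\mathcal U\subset\mathbb Y$ that affinely spans $\mathbb R^p$, with $|\mathcal U|\le(4T)^p$. During an epoch, all agents hold the same positive probability vector $\omega$ on $\mathcal U$, with mean $\mu$. Lemma 2 provides a matrix $A$ such that $w(u)=A^{-1}(u-\mu)$ satisfies
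$$\sum_u\omega(u)\frac{w(u)w(u)^\top}{\|w(u)\|}=2I.\tag{1}$$
Quotients with $w=0$ are read as zero. Let $q$ be the density on $\mathbb B^p$ proportional to $e^{-8(p+\ln T)\|z\|^2}$, and put
$$V(z,w)=\Big(1+\frac{\langle z,w\rangle}{\|w\|}\Big)w-2z.$$

Write $c_{i,t}=\|[g_{i,t}]_+\|$ and $h_{i,t}=(f_{i,t}+\gamma c_{i,t})/(1+\gamma)$, where $\gamma$ is a common penalty. Both functions are convex and 1-Lipschitz, and $0\le c_{i,t}\le2$. When agent $i$ *probes*, it draws $z\sim q$ and a uniform unit vector $e$, plays $x=\mu+Az$, and sets
$$\ell_{i,t}(u)=\frac{2p}{\delta}\big(h_{i,t}(x+\delta e)-h_{i,t}(x)\big)\langle e,AV(z,w(u))\rangle,\qquad \hat c_{i,t}=c_{i,t}(x).\tag{2}$$
In other iterations both quantities are zero. Let $\Phi_{i,t}$ be the sum of $\ell_{i,s}$ over the completed slots of the current epoch. For $c,h,\ell,\hat c$ and $\Phi$, omitting the index $i$ means averaging over the agents.

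**Tilts.** Let $v_1,\dots,v_d$, with $d=p+p^2$, be the vector fields on $\mathbb B^p$ that have one component equal to $1$ or to a coordinate of $z$, and all other components zero. For $\Phi:\mathcal U\to\mathbb R$, define coefficients $\beta_a(\Phi)$ by
$$\sum_u\omega(u)\Phi(u)V(z,w(u))=\sum_{a=1}^d\beta_a(\Phi)v_a(z).$$
With $\chi(z)=\min\{1,2-2\|z\|\}$, put $\psi_a=\operatorname{div}(q\chi v_a)/q$. Then $\int\psi_aq=0$ and $|\psi_a|\le\kappa:=16(p+\ln T)+3$.

Ideally, every agent would draw $z$ from $q\,(1+2\eta\sum_a\beta_a(\Phi_t)\psi_a)$, where $\eta$ is the step-size. No agent knows $\Phi_t$. The following check produces this density nonetheless.

**Event-triggering check.** Put $H=\lceil\log_2T\rceil$ and $N=ndH^2$. Consider slot $k\ge1$ of an epoch. Let $2^j$ be the largest power of two dividing $k$, and let $b=2^jD$.

At the end of slot $k-1$, agent $i$ forms the sum $\Phi$ of its $\ell_{i,t}$ over slots $k-2^j,\dots,k-1$. By Lemma 2, $|\beta_a(\Phi)|\le16p^2b$. Hence, for each $a$, there are digits $\sigma_l\in\{\pm1\}$ with
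$$\Big|\beta_a(\Phi)-16p^2b\sum_{l=1}^H\sigma_l2^{-l}\Big|\le\frac{16p^2b}{T}.\tag{3}$$
One check is run for each such digit $\sigma=\sigma_l$ and each receiver in $[n]$, including $i$ itself. Its *label* is $(i,j,a,l)$, one of the $N$ elements of $[n]\times\{0,\dots,H-1\}\times[d]\times[H]$. Given $\alpha\in(0,1/5]$, its parameters are
$$\theta=\frac{64p^2\eta bN}{n}2^{-l}\psi_a,\qquad\pi=\frac b{nNL},\qquad\rho=\frac{\alpha\pi^{3/2}}{2-\pi}.\tag{4}$$

A fixed codebook maps the key to one sign $U$ per check. Using private coins, the sender draws $\xi\in\{0,\pm1\}$ and the receiver draws $\zeta\in\{\pm1\}$, with
$$\Pr(\xi=\pm1)=\tfrac\pi2(1\pm\sqrt\alpha\,U),\qquad\Pr(\zeta=\pm1)=\tfrac12(1\pm\sqrt{\alpha\pi}\,U).\tag{5}$$
*The sender floods $\sigma$, with the name of the check, if and only if $\xi=-\sigma$.* If it does, the receiver redraws $\zeta$ with mean $\sigma\rho$. Otherwise the receiver keeps $\zeta$.

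The receiver then privately draws a *stream* $(z_1,\dots,z_b)$, with one entry for each iteration of slots $k,\dots,k+2^j-1$. Its density is proportional to
$$(P_++P_-)\big(1+\zeta\operatorname{clip}(\varphi/\rho)\big),\quad\text{where}\quad P_\pm=\prod_{s=1}^bq(z_s)(1\pm\theta(z_s)),\quad\varphi=\frac{P_+-P_-}{P_++P_-}.\tag{6}$$
Here clip is the projection onto $[-1,1]$. Drawing from (6) does not require knowing $\sigma$.

Finally, put
$$Q=\frac{\ln|\mathcal U|}\eta+64p^2\eta DT+26p\sqrt{2T\ln(T^3|\mathcal U|)}+12.$$

---

**Algorithm 1** (one thread, agent $i$)

**Input:** $D,J,\eta$, and, if $J\ge1$, $\alpha$ and the codebook.

**Initialize:** $\omega$ uniform, $\gamma=1$, $C=0$.

For each epoch:

1. Compute $\mu$ and $A$ from $\omega$.
2. Before each slot $k\ge1$, run its event-triggering checks.
3. In each iteration, probe with probability $1/2$. Otherwise choose a label uniformly, take $z$ from the stream with that label covering this iteration (or from $q$ if there is none), and play $\mu+Az$.
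4. At the end of the epoch, flood the epoch sums of $\ell_{i,t}$ and $\hat c_{i,t}$. Update $\omega(u)\propto\omega(u)e^{-\eta\sum_t\ell_t(u)}$ and $C\leftarrow C+\sum_t\hat c_t$.
5. If $C\ge6Q$, start a new *phase*: double $\gamma$, set $C=0$, and make $\omega$ uniform.

**Output:** $\{x_{i,t}\}$.

---

Since $V$ is affine in $z$, each agent's report in step 4 is described by $d+1$ real numbers.

### B. Performance Analysis

If $M<6\Delta$, the upper bounds below are met by always playing $0$. Otherwise put $L_0=3\Delta T/M$ and $K'=\min\{M,K\}$. If $K'\le\sqrt T$, choose
$$J=0,\qquad D=\lceil L_0\rceil,\qquad\eta=\frac1{32p^2d\sqrt{LT}}.\tag{7}$$
If $K'>\sqrt T$, let $J$ be the least integer with $2^J\Delta\ge L_0$, and choose
$$D=\Delta,\qquad\alpha=\frac{K'}{5M},\qquad\eta=\min\Big\{\frac1{\sqrt T},\frac{\alpha}{128\lambda\kappa p^2n^{1/2}N^{5/2}L^{3/2}}\Big\},\tag{8}$$
where $\lambda=3+\sqrt{8\ln(2(nNT)^5)}$.

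**Theorem 1.** Under Assumptions 1 and 2, there is a codebook for which Algorithm 1 with these parameters is an $(M,K)$-algorithm. Against every adversary and for every $i\in[n]$, it satisfies
$$\mathbf E[\mathrm{Reg}_i]\le\tilde{\mathcal O}(\Psi),\qquad\mathbf E[\mathrm{CCV}_i]\le\tilde{\mathcal O}(\Psi).$$

*Proof.* See Appendix B.

**Remark 1.** The exponent $3/2$ in (8) arises as follows. A statistic of $b$ iterations calls for a tilt of size $\eta b$ during $b$ iterations, which changes the law of the stream by about $\eta b^{3/2}$. A check delivers a bias of about $\alpha(b/L)^{3/2}$. These agree at every scale when $\eta\approx\alpha L^{-3/2}$.

**Theorem 2.** Let $n\ge3$, $p\ge2$ and $\mathbb X=\mathbb B^p$. For every $(M,K)$-algorithm there is an adversary with
$$\mathbf E[\mathrm{Reg}_2]\ge c(n)\Psi,$$
where $c(n)>0$ depends only on $n$. This holds with linear losses, no constraints and a complete graph, even if messages have unlimited length and each agent observes its own functions completely.

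*Proof.* See Appendix C.

Solving $\Psi\approx\sqrt T$ for $M$ gives the broadcast complexity.

**Corollary 1.** Define
$$M^*=\begin{cases}T,&K\le T^{1/2},\\T^2/K^2,&T^{1/2}\le K\le T^{2/3},\\T^{2/3},&K\ge T^{2/3}.\end{cases}$$
Under Assumptions 1 and 2, $\lceil M^*\rceil$ broadcasts suffice for $\tilde{\mathcal O}(\sqrt T)$ expected regret and violation at every agent. In the setting of Theorem 2, expected regret at most $R\sqrt T$ at every agent requires $M\ge c(n)^2M^*/R^2$.

**Remark 2.** The algorithm in [1] uses only private randomness, so $K=0$. In the setting of Theorem 2, any thresholds that keep it within $M$ broadcasts leave some agent with worst-case regret $\Omega(T/\sqrt M)$. The periodic choice (7) already attains this up to logarithmic factors.

A key is of no use for this purpose unless the broadcast times depend on the feedback.

**Theorem 3.** Let $n\ge2$ and $\mathbb X=\mathbb B^p$. For every time-triggered $(M,\infty)$-algorithm there is an adversary with
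$$\mathbf E[\mathrm{Reg}_2]\ge\frac{T}{n\sqrt{2(M+1)}}.$$

For the averaged criteria, an agent can compensate for the staleness of the others by overreacting to its own feedback.

**Theorem 4.** Under Assumptions 1 and 2, there is an $(M,0)$-algorithm with a periodic schedule whose expected static Net-Reg and expected Net-CCV are at most $\tilde{\mathcal O}(\sqrt T+T/M)$ against every adversary.

*Proofs.* See Appendix D.

**Remark 3.** At $M=\sqrt T$, averaged regret can therefore be $\tilde{\mathcal O}(\sqrt T)$, while Theorem 2 forces $\Omega(T^{3/4})$ individual regret for every $K$. The two criteria are not interchangeable under a broadcast budget.

**Remark 4.** Unlike [1], we treat only static comparators. We do not claim that the violation bound, or the dependence on $n,p,B$, is optimal. The net has up to $(4T)^p$ points and the codebook has $2^{K'}$ words. Theorem 2 makes no claim about computationally bounded adversaries.

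## IV. NUMERICAL EXAMPLE

The following values are computed from the formulas; no simulation is involved.

Consider one check with $\pi=1/4$, $\alpha=1/5$ and uniform $U$. It fires with probability $1/8$. Given silence,
$$\Pr(\zeta=\sigma)=\frac{\frac34\cdot\frac12+\frac18\cdot\frac{11}{20}}{7/8}=\frac{71}{140}.$$
Given a broadcast, the redraw yields $(1+\rho)/2=71/140$ as well. The receiver leans toward the sender's digit in both cases, and the traffic reveals nothing about its sign.

**TABLE II.** Exponent of $T$ in $\Psi$.

| | $K\le T^{1/2}$ | $K=T^{3/5}$ | $K\ge T^{2/3}$ |
|---|---|---|---|
| $M=T^{1/2}$ | $3/4$ | $3/4$ | $3/4$ |
| $M=T^{2/3}$ | $2/3$ | $17/30$ | $1/2$ |
| $M=T^{4/5}$ | $3/5$ | $1/2$ | $1/2$ |

The first column is also the optimal exponent for time-triggered algorithms with any key.

## V. CONCLUSIONS

For at least three agents on a ball of fixed dimension at least two, this paper determined the minimax individual static regret against an eavesdropping adversary, up to logarithmic factors, for every broadcast budget and key length. Event-triggering and shared secrecy together reduce the communication needed for nearly optimal regret from $T$ to $T^{2/3}$. Neither gives a polynomial saving alone. Dynamic comparators, efficient implementations and the two-agent case remain open.

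## APPENDIX

### A. Useful Lemmas

**Lemma 1** ([2], [3]). Let $h$ be convex and 1-Lipschitz on $\mathbb X$. For $x\in\mathbb Y$, let $\hat h(x)$ be its average over $x+\delta\mathbb B^p$. Then $\hat h$ is convex and 1-Lipschitz, and $h\le\hat h\le h+\delta$. In the interior of $\mathbb Y$,
$$\nabla\hat h(x)=\mathbf E_e\Big[\frac p\delta\big(h(x+\delta e)-h(x)\big)e\Big].$$

**Lemma 2.** There is a positive definite $A$ satisfying (1), and the following hold.

(i) $\mu+A\mathbb B^p\subseteq\mathbb Y$, so $\|A\|\le1$.

(ii) For $z\in\mathbb B^p$, we have $\sum_u\omega(u)V(z,w(u))=0$ and $\|AV(z,w(u))\|\le4$. Hence $\ell_{i,t}$ has $\omega$-mean zero and $|\ell_{i,t}|\le8p$. If $\Phi$ has $\omega$-mean zero, then $|\beta_a(\Phi)|\le2p\|\Phi\|_\infty$.

(iii) For $F(z)=\hat h(\mu+Az)$ and $u\in\mathcal U$,
$$\int\langle\nabla F(z),V(z,w(u))\rangle q(z)\,dz\le F(w(u))-\int Fq.$$

*Proof.* Minimize $\sum_u\omega(u)\|G(u-\mu)\|-2\ln\det G$ over positive definite $G$. The first term is a norm in $G$, so the objective is coercive and strictly convex, and it has a unique minimizer. By polar decomposition, this $G$ is also minimal among all matrices with positive determinant. Differentiating along $(I+\epsilon E)G$ for arbitrary $E$ gives (1) with $A=G^{-1}$.

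(i) For a unit vector $e$, the identity $\mathbf E_\omega w=0$ gives
$$\max_u\langle e,w(u)\rangle\ge\tfrac12\mathbf E_\omega|\langle e,w\rangle|\ge\tfrac12\mathbf E_\omega\frac{\langle e,w\rangle^2}{\|w\|}=1.$$
So the convex hull of the points $w(u)$ contains $\mathbb B^p$.

(ii) The first identity follows from (1) and $\mathbf E_\omega w=0$. With $s=\langle z,w\rangle/\|w\|\in[-1,1]$, we have
$$V(z,w)=(1+s)(w-z)+(1-s)(0-z).\tag{9}$$
Both $A(w-z)$ and $Az$ are differences of points of $\mathbb X$, so $\|AV\|\le4$. For centered $\Phi$, the $\beta_a(\Phi)$ are the entries of $\mathbf E_\omega[\Phi w]$ and $\mathbf E_\omega[\Phi ww^\top/\|w\|]$. The trace of (1) gives $\mathbf E_\omega\|w\|=2p$, which bounds them.

(iii) By (9) and convexity,
$$\langle\nabla F(z),V\rangle\le(1+s)F(w)+(1-s)F(0)-2F(z).$$
Integrate, using $\int sq=0$ and $F(0)\le\int Fq$. ∎

The next lemma shows that the tilt removes the cost of updating only once per epoch.

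**Lemma 3.** Suppose $32p^2d\eta L\le1$, and let the agents probe and update as in Algorithm 1. Let $\mathcal F_t$ be a filtration containing the functions chosen through iteration $t$ and all earlier decisions and feedback, and independent of the probing coins of iteration $t$. Let $x_t=\mu+Az_t$ be $\mathcal F_{t+1}$-measurable. Suppose that, given $\mathcal F_t$, the vector $z_t$ has density
$$q\Big(1+2\eta\sum_a\tilde\beta_{a,t}\psi_a\Big)\in\Big[\frac q2,\frac{3q}2\Big],\qquad\text{with}\quad|\tilde\beta_{a,t}-\beta_a(\Phi_t)|\le\frac{16p^2L}T.\tag{10}$$
Then $\{x_t\}$ has expected regret at most $\mathcal O(Q)$ and expected violation $\mathcal O(nQ\log T)$.

*Proof.* **(i) One iteration.** Let $F(z)=\hat h_t(\mu+Az)$ and $\bar\ell=\mathbf E[\ell_t\mid\mathcal F_t]$. By Lemma 1, $\bar\ell(u)$ is the left side of Lemma 2(iii). Integration by parts gives
$$\int F\psi_aq=-\int\chi\langle\nabla F,v_a\rangle q,$$
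which has absolute value at most $1$. Replacing $\tilde\beta_{a,t}$ by $\beta_a(\Phi_t)$ therefore changes the mean of $F(z_t)$ by at most $1/T$.

A Gaussian Chernoff bound gives $\Pr_q(\|z\|>1/2)\le2^{p/2}e^{-p}/T\le1/T$. Also $\eta\|\Phi_t\|_\infty\le1$ and $|\langle\nabla F,V\rangle|\le4$. Replacing $\chi$ by $1$ thus costs at most $8/T$, and
$$\mathbf E[F(z_t)\mid\mathcal F_t]\le\int Fq-2\eta\langle\Phi_t,\bar\ell\rangle_\omega+\frac9T,\tag{11}$$
where $\langle\cdot,\cdot\rangle_\omega$ is the inner product of $L^2(\omega)$. Since $c_t\ge0$, the density bounds in (10) also give
$$\mathbf E[\hat c_t\mid\mathcal F_t]\le\mathbf E[c_t(x_t)\mid\mathcal F_t]\le3\mathbf E[\hat c_t\mid\mathcal F_t].\tag{12}$$

Define
$$X_t(u)=\frac{f_t(x_t)+\gamma\hat c_t}{1+\gamma}-h_t(u)+\ell_t(u)+2\eta\langle\Phi_t,\ell_t\rangle_\omega.$$
Lemmas 1 and 2, (11) and (12) yield $\mathbf E[X_t(u)\mid\mathcal F_t]\le10/T$ and $|X_t(u)|\le26p$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-2/T$,
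$$\sum_tX_t(u)\le10+26p\sqrt{2T\ln(T^3|\mathcal U|)}\tag{13}$$
for every $u$ and every interval of iterations of either thread. We work on this event until the last paragraph.

**(ii) One phase.** Let $\Phi$ denote the sum of $\ell_t$ over an epoch. It is centered and $|\eta\Phi|\le1$, so $\ln\mathbf E_\omega e^{-\eta\Phi}\le\eta^2\|\Phi\|_\omega^2$. Telescoping the weight updates over a phase gives
$$-\sum_t\ell_t(u)\le\frac{\ln|\mathcal U|}\eta+\eta\sum_{\rm epochs}\|\Phi\|_\omega^2.\tag{14}$$
Expanding the square within an epoch gives
$$\|\Phi\|_\omega^2=2\sum_t\langle\Phi_t,\ell_t\rangle_\omega+\sum_{\rm slots}\Big\|\sum_{t\in\rm slot}\ell_t\Big\|_\omega^2.\tag{15}$$
Over the phase, the last terms total at most $64p^2DT$.

Let $y\in\mathcal X_T$ be the comparator, and choose $u\in\mathcal U$ within $2/T$ of it. Phase $k\ge0$ has $\gamma=2^k$. Let $R_k$ be its regret against $y$, and let $C_k$ be its sum of $\hat c_t$. Since $c_t(y)=0$, (13)–(15) give
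$$R_k+2^kC_k\le(1+2^k)Q\le2^{k+1}Q.$$

**(iii) All phases.** A completed phase has $C_k\ge6Q$, so $R_k\le-2^{k+2}Q$. This offsets the bound $R_{k+1}\le2^{k+2}Q$. Hence each thread has regret at most $2Q$.

Since $R_k\ge-2T$, a completed phase satisfies $2^k\le T/(2Q)\le T/4$. Each thread therefore has at most $\log_2T$ phases. Moreover, $C_k\le6Q+2L\le8Q$. Thus $\sum_{t=1}^T\hat c_t\le16Q\log_2T$.

Outside the event (13), the regret and $\sum_t\hat c_t$ are at most $2T$. Taking expectations and using (12) and $\|[g_t]_+\|\le nc_t$ completes the proof. ∎

**Lemma 4.** Under (8), there is a codebook with the following property. Against every adversary, the law of the decisions and functions is within total variation $\mathcal O(1/T)$ of that of an execution in which every agent satisfies (10).

*Proof.* **(i) Stretching the key.** In one epoch there are $n^2dHL/(2b)$ checks for each of at most $H$ values of $j$. Their values of $\pi$ sum to at most $1/2$. At most $T/L+2\le3T/L$ epochs begin, so
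$$\sum_{\rm checks}\pi\le\frac{3T}{2L}\le\frac M{2\Delta}.\tag{16}$$

Let $W_0$ be the law (5) with $U$ replaced by $0$. Given $U$, the pair $(\xi,\zeta)$ has law
$$W_U=W_0\cdot\big(1+\alpha\sqrt\pi\,\xi\zeta+U\sqrt\alpha\,(\xi+\sqrt\pi\,\zeta)\big).$$
Its average over uniform $U$ is $\bar W=W_0\cdot(1+\alpha\sqrt\pi\,\xi\zeta)$. The chi-square divergence of $W_U$ from $\bar W$ is at most $2\alpha\pi/(1-\alpha)\le4\alpha\pi$.

Draw $2^{K'}$ independent uniform codewords, indexed by the first $K'$ bits of the key. The joint law of all pairs is then an average of $2^{K'}$ independent random product laws, each with mean $\prod\bar W$. Computing variances, its expected chi-square divergence from $\prod\bar W$ is at most
$$2^{-K'}\prod_{\rm checks}(1+4\alpha\pi)\le2^{-K'}e^{0.4K'}.$$
Fix a codebook attaining this bound. The key affects the execution only through the pairs, and $K'>\sqrt T$. At a cost of $\mathcal O(1/T)$ in total variation, we may therefore take the pairs to be independent with laws $\bar W$.

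**(ii) One trigger.** The digit $\sigma$ is now independent of the pair of its own check. The trigger fires with probability $\pi/2$. Given silence, the mean of $\zeta$ is
$$\frac{(\pi/2)\,\alpha\sqrt\pi\,\sigma}{1-\pi/2}=\sigma\rho.$$
After a broadcast it is also $\sigma\rho$. Given the past, the final sign is thus independent of the trigger.

**(iii) One stream.** Put $s=\|\theta\|_\infty$. By (4) and (8),
$$\lambda s\sqrt b\le\alpha\pi^{3/2}/2\le\rho\le1,$$
so $s\sqrt b\le1/3$. We have $\varphi=\tanh\sum_m\operatorname{artanh}\theta(z_m)$. Under $P_+$ or $P_-$, the summands are independent, are bounded by $2s$, and have means bounded by $3s^2$. Hoeffding's inequality shows that $|\varphi|>\rho$ has probability at most $\epsilon_0=(nNT)^{-5}$ under $\bar P=(P_++P_-)/2$.

Since $\int\varphi\bar P=0$, the mass of $\bar P\,(1+\zeta\operatorname{clip}(\varphi/\rho))$ is within $\epsilon_0/\rho$ of one. Its average over $\zeta$ is $\bar P\,(1+\sigma\rho\operatorname{clip}(\varphi/\rho))$, which is within $\epsilon_0$ in $L^1$ of $\bar P\,(1+\sigma\varphi)=P_\sigma$. Given the past and the trigger, the stream is therefore within total variation $\epsilon_0/\rho$ of $P_\sigma$.

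There are at most $nNT$ checks, and $\rho\ge(nNT)^{-5/2}/10$. Coupling the checks one after another, we may give every stream exactly the law $P_\sigma$, at total cost $\mathcal O(1/T)$.

**(iv) One decision.** The entries of a stream are now independent, and no entry is used before its iteration. We may therefore draw each entry during its iteration, after the adversary has moved, from $q(1+\sigma\theta)$.

The streams covering slot $k$ correspond to the nonzero binary digits of $k$. The groups of slots from which their statistics were formed partition slots $0,\dots,k-1$. Each label is selected with probability $1/(2N)$. Summing over labels and using (3), (4), the linearity of $\beta_a$ and $|\theta|\le1/3$ gives (10). ∎

The last lemma is used in the lower bound. It says that interrupting an observation with probability at most $1/2$ cannot conceal much.

**Lemma 5.** Let $Y=(Y_1,\dots,Y_b)$ have law $P$ or $P'$. Given $Y$, draw $\tau\in[b]\cup\{\infty\}$ from a kernel $\mathsf T$ or $\mathsf T'$, respectively, whose mass at each $t\in[b]$ depends only on $Y_{\le t}$. Suppose that $\mathsf T'(\infty\mid Y)\ge1/2$ for all $Y$. Let $\tilde P$ and $\tilde P'$ be the resulting laws of $(\tau,Y_{\le\tau})$. Then
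$$d_H(P,P')\le2d_H(\tilde P,\tilde P').$$

*Proof.* Let $\Lambda_t$ be the density on $Y_{\le t}$ of the absolutely continuous part of $P$ with respect to $P'$, and put $\Lambda_\infty=\Lambda_b$. Under $P'$, the process $\sqrt{\Lambda_t}$ is a supermartingale starting at $1$. Write $(\mathsf T+\mathsf T')/2=\frac14\delta_\infty+\frac34\mathsf T''$. Then $\mathsf T''$ is a randomized stopping time. The arithmetic–geometric mean inequality and optional stopping give
$$1-\tfrac12d_H^2(\tilde P,\tilde P')=\mathbf E_{P'}\sum_t\sqrt{\Lambda_t\mathsf T(t)\mathsf T'(t)}\le\tfrac14\mathbf E_{P'}\sqrt{\Lambda_b}+\tfrac34=1-\tfrac18d_H^2(P,P').\qquad∎$$

### B. Proof of Theorem 1

At most $T/L$ epochs are completed. A check can fire only if $\xi\ne0$, which has probability $\pi$ for every key. A flood costs each agent at most $\Delta$ broadcasts. By (16), each agent broadcasts at most $\frac52\Delta T/L\le M$ times in expectation.

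Both (7) and (8) satisfy $L\le T$ and $32p^2d\eta L\le1$.

Under (7) there are no checks and $\Phi_t=0$, so (10) holds exactly. In this case $Q=\tilde{\mathcal O}(\sqrt{LT})=\tilde{\mathcal O}(\Psi)$.

Under (8), Lemma 4 applies. Regret and violation are bounded in absolute value by $2nT$, so passing to the ideal execution changes their expectations by $\mathcal O(n)$. In this case
$$Q=\tilde{\mathcal O}\Big(\sqrt T+\frac{L^{3/2}}\alpha\Big)=\tilde{\mathcal O}\Big(\sqrt T+\frac{T^{3/2}}{\sqrt M\,K'}\Big)=\tilde{\mathcal O}(\Psi).$$

In both cases, Lemma 3 with $x_t=x_{i,t}$ proves the theorem. ∎

### C. Proof of Theorem 2

The adversary uses cancelling losses to make the agents spend broadcasts or reveal key bits at no cost to itself. When they would do neither, it attacks.

**(i) Parameters.** Give agent 1 the first coordinate of $x$, multiplied by independent random signs, and give the other agents zero. Khintchine's inequality yields $\mathbf E[\mathrm{Reg}_2]\ge\sqrt{T/2}/n$. It remains to obtain the second term of $\Psi$. Put
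$$N_0=800nM,\qquad b=\lfloor T/N_0\rfloor,\qquad\iota=8K/N_0,\qquad\epsilon=\min\{1,10^4\iota\}.$$
If $b<192^2$, then $T/\sqrt M=\mathcal O(\sqrt{nT})$ and we are done. Otherwise let
$$N_1=\big\lfloor\min\{N_0/2,\ b/(192\epsilon)^2\}\big\rfloor\ge1.$$
Use $N_0$ blocks of $b$ iterations, with zero losses in any remaining iterations.

**(ii) The adversary.** Its *record* consists of the public coins, all broadcasts and silences, and the decisions of agent 2. Its moves are functions of the record. Given the record and the key, the private coins of different agents are independent. Indeed, each new entry is a function of the earlier record, the key, and one agent's coins, and conditioning on such an entry preserves independence.

Condition on the record at the start of a block, and number the iterations of the block $1,\dots,b$. Let $S$ be the sum of the gradients of $nf_t$ so far, and choose a unit vector $v\perp S$.

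Agents other than 1 and 3 always receive zero loss. Imagine that each of them hears nothing during the block. In this imagined run, let $y_t=\langle v,x_{2,t}\rangle$. Let $Y_t$ consist of $y_t$ and a flag indicating whether one of these agents broadcasts at $t$. Define
$$m_t=\mathbf E[y_t\mid Y_{<t}],\qquad a_t=\mathbf 1\{m_t\ge0\},\qquad Z_t=\sum_{s\le t}a_s(y_s-m_s).$$
Replacing $v$ by $-v$ if necessary, we may assume $\Pr(\sum_ta_t\ge b/2)\ge1/2$.

Agents 1 and 3 receive the following multiples of $\langle v,x\rangle$.

| Mode | Agent 1 | Agent 3 |
|---|---|---|
| Live | $a_t$ | $0$ |
| Decoy 1 | $a_t$ | $-a_t$ |
| Decoy 2 | $0$ | $0$ |

After the first broadcast, all losses in the block are zero. Up to and including that broadcast, the actual and imagined runs agree, so the adversary can implement every mode. Both decoys have zero global loss.

The *clock* of agent 1 or 3 in a mode is the first time it would broadcast if it heard nothing and received the listed losses. It is $\infty$ if there is no such time. Given the key and $Y$, the two clocks of a mode are independent, and their masses at $t$ depend on $Y$ only through $Y_{<t}$. Each live clock is also a clock of a decoy.

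The adversary plays a decoy if, in that decoy, either

- the probability of a broadcast exceeds $1/100$, or
- the mutual information between the key and the block's record exceeds $\iota$ nats.

If neither decoy qualifies, it plays live up to a stopping time $\nu$ defined below, and gives zero losses for the rest of the block. After $N_1$ live blocks it gives zero losses forever.

**(iii) A live block makes progress.** Let $\mathsf R_k^e$ be the law of the block's record in decoy $e$ given key $k$, and let $\mathsf R^e$ be its average over the key. In a live block, $\mathbf E_kd_H^2(\mathsf R_k^e,\mathsf R^e)\le\iota$ for both $e$. If $\epsilon<1$, we can therefore fix a reference key $o$ with
$$\sum_{e=1}^2d_H^2(\mathsf R_o^e,\mathsf R^e)\le2\iota.\tag{17}$$

Let $\nu$ be the first $t\in\{0,\dots,b\}$ at which one of the following occurs:

- $t=b$, or a flag is raised, or $|Z_t|>4\sqrt b$;
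- $\epsilon<1$ and, for some decoy, the probability under key $o$ and given $Y$ that one of its clocks is at most $t+1$ exceeds $1/2$.

This is a stopping time of $Y$, and $|Z_t|\le6\sqrt b$ for $t\le\nu$.

For $\epsilon<1$, let $E_e$ be the event that no flag is raised and that, under key $o$ and given $Y$, a clock of decoy $e$ is finite with probability above $1/2$. If the decoy is silent, its record shows all of $Y$, and
$$\mathsf R_o^e(\text{silence},E_e)\le\mathsf R_o^e(\text{broadcast}).$$
By (17), $\mathsf R_o^e$ and $\mathsf R^e$ differ by at most $0.015$ in total variation. Hence
$$\Pr(E_e)\le\mathsf R^e(\text{broadcast})+\mathsf R^e(\text{silence},E_e)\le0.05.$$

The probability that a flag is raised or any of the four clocks is finite is at most $0.02$. Kolmogorov's inequality gives $\Pr(\max_t|Z_t|>4\sqrt b)\le1/16$. So, with probability at least $0.5-0.1-0.02-1/16>1/4$, the live mode lasts all $b$ iterations and $\sum_ta_t\ge b/2$. Writing $\tau$ for the smaller live clock, we obtain
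$$\mathbf E\Big(\sum_{t\le\tau\wedge\nu}a_t\Big)^2\ge\frac{b^2}{16}.\tag{18}$$

**(iv) A live block costs the adversary little.** We claim that
$$\mathbf E\sum_{t\le\tau\wedge\nu}a_ty_t\ge\mathbf EZ_{\tau\wedge\nu}\ge-6\epsilon\sqrt b.\tag{19}$$
The first inequality holds because $a_tm_t\ge0$. The second is immediate if $\epsilon=1$, so assume $\epsilon<1$.

Stop $Y$ at $\nu$, and set every clock exceeding $\nu$ to $\infty$. Let $\mathsf P_k$ be the law of the stopped $Y$ given key $k$, and let $\mathsf P=\mathbf E_k\mathsf P_k$. Put
$$h_k=\max_ed_H(\mathsf R_k^e,\mathsf R_o^e),\qquad\bar h^2=\mathbf E_kh_k^2.$$
By (17) and the triangle inequality, $\bar h^2\le8\iota$.

*The path depends little on the key.* Fix a decoy. Its record determines its smaller clock and the stopped $Y$ up to that time. Under key $o$, both clocks are infinite with probability at least $1/2$ for every $Y$, by the definition of $\nu$. Lemma 5, data processing and convexity give
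$$d_H(\mathsf P_k,\mathsf P_o)\le2h_k,\qquad d_H(\mathsf P,\mathsf P_o)\le2\bar h.\tag{20}$$

*The clocks depend little on the key.* Let $O$ consist of the smaller clock of the decoy and the set of agents whose clocks ring then. Let $\mathsf O_k(\cdot\mid Y)$ be its kernel. Consider the joint law of $O$ and the path up to that time under each of
$$\mathsf P_o\mathsf O_k,\qquad\mathsf P_k\mathsf O_k,\qquad\mathsf P_o\mathsf O_o.$$
The first two laws are within $2h_k$ by (20), and the last two are within $h_k$. The mass of each kernel at time $t$ depends only on $Y_{\le t}$. The squared distance between the first and third laws is therefore
$$\int d_H^2\big(\mathsf O_k(\cdot\mid Y),\mathsf O_o(\cdot\mid Y)\big)\,d\mathsf P_o\le9h_k^2.\tag{21}$$

Now fix $Y$, and call the two clocks $\tau'$ and $\tau''$, in either order. Apply Lemma 5 to the process $\mathbf 1\{\tau'\le t\}$, interrupted at $\tau''$ if $\tau''\le\tau'$ and never otherwise. The interrupted observation is a function of $O$. Hence the laws of $\tau'$ under $k$ and $o$ are within Hellinger distance $2d_H(\mathsf O_k,\mathsf O_o)$.

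Let $\Theta_k(Y)\in[0,1]$ be the total variation between the laws of the live time $\tau$ under keys $k$ and $o$, given $Y$. The two live clocks are independent and each occurs in a decoy, so (21) gives
$$\|\Theta_k\|_{L^2(\mathsf P_o)}\le12h_k.\tag{22}$$

*The bias is a product of these two dependences.* Let $G_k(Y)$ be the mean of $Z_{\tau\wedge\nu}$ given $Y$ when the clocks use key $k$. Since $Z$ is a $\mathsf P$-martingale, optional stopping gives $\int G_k\,d\mathsf P=0$ for every $k$. Consequently,
$$\mathbf EZ_{\tau\wedge\nu}=\mathbf E_k\int G_k\,d\mathsf P_k=\mathbf E_k\int(G_k-G_o)\,d(\mathsf P_k-\mathsf P).$$
We have $|G_k-G_o|\le12\sqrt b\,\Theta_k$. Changing the measure changes the $L^2$ norm of $\Theta_k$ by at most the Hellinger distance. By the Cauchy–Schwarz inequality, (20) and (22),
$$\begin{aligned}\int\Theta_k\,|d\mathsf P_k-d\mathsf P|&\le d_H(\mathsf P_k,\mathsf P)\big(\|\Theta_k\|_{L^2(\mathsf P_k)}+\|\Theta_k\|_{L^2(\mathsf P)}\big)\\&\le(2h_k+2\bar h)(26h_k+2\bar h).\end{aligned}$$
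The mean of the last expression is at most $112\bar h^2\le896\iota$. Thus $|\mathbf EZ_{\tau\wedge\nu}|\le12\cdot896\,\iota\sqrt b\le6\epsilon\sqrt b$, which proves (19).

**(v) Summation.** Write $A_{\rm blk}=\sum_{t\le\tau\wedge\nu}a_t$ for a live block. By orthogonality, the final vector $S$ satisfies $\|S\|^2=\sum_{\rm live}A_{\rm blk}^2\le N_1b^2$. Therefore
$$n\,\mathrm{Reg}_2=\sum_{\rm live}\sum_{t\le\tau\wedge\nu}a_ty_t+\|S\|\ge\sum_{\rm live}\Big(\sum_{t\le\tau\wedge\nu}a_ty_t+\frac{A_{\rm blk}^2}{b\sqrt{N_1}}\Big).$$
By (18), (19) and the choice of $N_1$, each summand has conditional mean at least $b/(32\sqrt{N_1})$.

The expected number of broadcasts is at most $nM$. By the chain rule, the conditional mutual informations of the blocks have expected sum at most $K$. Each of the two decoy conditions thus accounts for at most $N_0/8$ blocks in expectation. (The second condition never holds if $K=0$ or $K=\infty$.) By Markov's inequality, with probability at least $1/2$ there are at most $N_0/2$ decoys, and then all $N_1$ live blocks are played. Hence
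$$n\,\mathbf E[\mathrm{Reg}_2]\ge\frac{b\sqrt{N_1}}{64}\ge c'(n)\min\Big\{\frac T{\sqrt M},\frac{T^{3/2}}{\sqrt M\min\{M,K\}}\Big\}.$$
Taking the better of this adversary and the one in (i) proves the theorem. ∎

### D. Proofs of Theorems 3 and 4

*Theorem 3.* Use the complete graph and no constraints. Give agent 1 the first coordinate of $x$ times a random sign, redrawn after each of its broadcasts. Give the other agents zero.

Condition on the key and all coins of the algorithm. The $m$ broadcasts of agent 1 then split $[T]$ into fixed intervals of lengths $b_0,\dots,b_m$. The decisions of agent 2 in an interval depend only on earlier signs, so its expected loss is zero. The Khintchine, Cauchy–Schwarz and Jensen inequalities give
$$n\,\mathbf E[\mathrm{Reg}_2]\ge\mathbf E\sqrt{\tfrac12\textstyle\sum_kb_k^2}\ge\mathbf E\frac T{\sqrt{2(m+1)}}\ge\frac T{\sqrt{2(M+1)}}.\qquad∎$$

*Theorem 4.* Take $D$ and $J$ as in (8), and let $\eta=\min\{T^{-1/2},(64p^2d\kappa L)^{-1}\}$. Remove all checks from Algorithm 1. When agent $i$ does not probe, let it draw $z$ from
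$$q\Big(1+4\eta\sum_a\beta_a(\Phi_{i,t})\psi_a\Big),$$
which is a density by Lemma 2(ii). Only the periodic floods remain, and they cost each agent at most $\Delta T/L\le M$ broadcasts.

For the analysis, let $x_t$ be the decision of an agent chosen uniformly and independently at iteration $t$. By linearity of $\beta_a$, this sequence satisfies (10) with $\tilde\beta_{a,t}=\beta_a(\Phi_t)$. Its expected regret and violation equal the expected Net-Reg and Net-CCV. Lemma 3 applies with $Q=\tilde{\mathcal O}(\sqrt T+T/M)$. ∎
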